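# A Short Proof that the Mizuno-Todd-Ye Iterates Converge to the Analytic Center of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear programming, predictor-corrector method, convergence of iterates, analytic center, logarithmic barrier

**AMS subject classification:** 90C05, 90C51

## Abstract

We give a short, self-contained proof of the theorem of Gonzaga and Tapia: for a linear program with a strictly feasible primal-dual pair, every infinite run of the Mizuno-Todd-Ye algorithm converges to the analytic center of the solution set. The proof covers neighborhood radii up to $1/2$.

## 1 Introduction and Preliminaries

Mizuno, Todd, and Ye [8] introduced a predictor-corrector (MTY) algorithm for linear programming that requires $O(\sqrt n L)$ iterations. Ye, Güler, Tapia, and Zhang [9] and Mehrotra [7] showed that its duality gap tends to zero quadratically. These results do not decide whether the iterates converge when there are many solutions. Güler and Ye [4] placed the accumulation points of path-following methods in the relative interior of the solution set, and Zhang and El-Bakry [10] obtained convergence to the analytic center after modifying the predictor steplength.

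Gonzaga and Tapia [3, Theorem 6.3 of the report] settled the question for the unmodified algorithm with neighborhood radius $\alpha\le 0.3$. Their proof uses an $O(\mu)$ bound on the predictor step, continuity of scaled projections at the boundary, a perturbation bound for shifted scalings, and quadratic convergence estimates for primal Newton centering. Together these yield a contraction on the optimal face. Bonnans and Gonzaga [1] later gave a general convergence theory for Newton-based methods on monotone linear complementarity problems, and Bonnans and Potra [2] treated infeasible methods.

The proof below needs none of the four tools just listed, and it does not use strict complementarity or the existence of the central path. We take the inner product of the Newton equation with a direction of the optimal face. The resulting identity shows that, in the limit, a predictor step does not move, while a corrector step increases the sum of the logarithms of the positive variables unless it starts at the center. The accumulation point with the smallest such sum must therefore be the center. The only prerequisite is linear programming duality. The argument works for all $\alpha\le 1/2$, which includes the value $\alpha=1/2$ used in [8].

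Several ingredients are borrowed. Studying limits of steps on the optimal face is the plan of [3]. The step estimates in Lemma 2.1 are variants of those in [8], and the lower bound in Lemma 3.1 is the argument of [4]. Pairing feasible points with optimal ones is the classical way to identify the limit of the central path [5, 6]. Our contribution is to replace the perturbation and contraction analysis by Lemmas 2.2 and 4.1. The idea of treating the limiting corrector as a perturbed centering step also appears, as we recall, in [1]. We have not compared with the full texts of [1, 2], and we claim no priority for measuring progress by the barrier function.

Section 2 derives what is needed about a single Newton step. Section 3 states the algorithm and its elementary properties, and Section 4 proves convergence.

Products and quotients of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. With $A\in\mathbb R^{m\times n}$, the problems are

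$$
(LP)\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad
(LD)\quad \max\{b^Ty \mid A^Ty+s=c,\ s\ge0\}.
$$

Dual points are represented by their slacks $s$. A feasible pair $(x,s)$ is *interior* if $x,s>0$. We assume throughout that an interior pair exists, so the optimal faces $F_P$ and $F_D$ are nonempty and compact. A feasible pair is optimal exactly when $x^Ts=0$. The null space $\mathcal N(A)$ is orthogonal to the range $\mathcal R(A^T)$, so any two feasible pairs satisfy

$$
(x-x')^T(s-s')=0. \tag{1}
$$

Let $B$ be the set of indices $i$ such that $x_i>0$ for some $x\in F_P$, and put

$$
f(x)=\sum_{i\in B}\ln x_i ,
$$

with $\ln 0=-\infty$. Points of $F_P$ vanish outside $B$, and by convexity some point of $F_P$ has $x_B>0$. By strict concavity, $f$ has a unique maximizer $x^*$ on $F_P$, and $x_B^*>0$. Define $s^*\in F_D$ in the same way. The pair $(x^*,s^*)$ is the *analytic center* of the solution set.

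Every argument below remains valid when $x$ and $s$, and $\mathcal N(A)$ and $\mathcal R(A^T)$, are interchanged. We therefore treat only the primal variables.

## 2 Newton Steps

For a pair with $x^Ts>0$, define

$$
\mu=\frac{x^Ts}{n},\qquad w=\frac{xs}{\mu},\qquad \delta=\|w-e\|.
$$

A step from an interior pair $(x,s)$ leads to $(x^+,s^+)=(x+u,s+v)$, where $(u,v)$ is the unique solution of

$$
su+xv=\mu(\tau e-\theta w),\qquad u\in\mathcal N(A),\quad v\in\mathcal R(A^T). \tag{2}
$$

It is a *predictor step* if $\tau=0$ and $\theta\in(0,1)$, and a *corrector step* if $\tau=\theta=1$. We write $\mu^+,w^+,\delta^+$ for the parameters of the new pair.

**Lemma 2.1** *Let $(x,s)$ be an interior pair.*

*(i) A predictor step gives $\mu^+=(1-\theta)\mu$ and $\delta^+\le\delta+\dfrac{n\theta^2}{2(1-\theta)}$.*

*(ii) If $\delta\le1/2$, a corrector step gives an interior pair with $\mu^+=\mu$, $\delta^+\le\delta^2$, and*

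$$
\frac{x_i^+}{x_i}\ge\frac1{2w_i},\qquad i=1,\dots,n. \tag{3}
$$

*Proof.* Put $h=u/x$ and $g=v/s$. Then (2) gives $w(h+g)=\tau e-\theta w$ and $\sum_i w_ih_ig_i=u^Tv/\mu=0$. Hence

$$
\sum_i w_i(h_i-g_i)^2=\sum_i w_i(h_i^2+g_i^2)=\sum_i\frac{(\tau-\theta w_i)^2}{w_i}=:\rho .
$$

It follows that

$$
\frac{x^+s^+}{\mu}=(1-\theta)w+\tau e+whg,\qquad \|whg\|\le\sum_i w_i|h_ig_i|\le\frac\rho2. \tag{4}
$$

Summing the components in (4) gives $\mu^+=(1-\theta+\tau)\mu$.

(i) Here $\rho=n\theta^2$ and $w^+=w+whg/(1-\theta)$, which gives the bound.

(ii) Here $w_i\ge1/2$, so $\rho\le2\delta^2\le1/2$, and therefore $|h_i-g_i|\le1$. Since $h_i+g_i=1/w_i-1$, both $1+h_i$ and $1+g_i$ are at least $1/(2w_i)$. This proves (3) and shows that the new pair is interior. Finally, $\delta^+=\|whg\|\le\delta^2$ by (4). ∎

The next identity is exact, and the dual step does not appear in it.

**Lemma 2.2** *Let $d$ be a difference of two points of $F_P$. Every step (2) from an interior pair satisfies*

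$$
\sum_{i\in B}w_i\,\frac{u_i}{x_i}\,\frac{d_i}{x_i}=\tau\sum_{i\in B}\frac{d_i}{x_i}. \tag{5}
$$

*Proof.* Dividing the first equation in (2) by $\mu x$ gives

$$
\frac{wu}{x^2}=\frac{\tau e}{x}-\frac{v+\theta s}{\mu}.
$$

Take the inner product with $d$, which vanishes outside $B$. We have $d^Tv=0$ because $d\in\mathcal N(A)$. Also $d^Ts=d^Ts^*=0$, by (1) and because every point of $F_P$ is orthogonal to $s^*$. ∎

## 3 The Mizuno-Todd-Ye Algorithm

**Algorithm 3.1** *Given $\alpha\in(0,1/2]$ and an interior pair $(x^0,s^0)$ with $\delta(x^0,s^0)\le\alpha/2$, repeat for $k=0,1,\dots$*

> *Predictor:* From $(x^k,s^k)$, take a predictor step with $\theta_k\in(0,1)$ chosen so that the resulting pair $(\hat x^k,\hat s^k)$ is feasible and $\delta(\hat x^k,\hat s^k)=\alpha$.
>
> *Corrector:* From $(\hat x^k,\hat s^k)$, take a corrector step to obtain $(x^{k+1},s^{k+1})$.

The version in [3] has $\alpha\le0.3$, $\delta(x^0,s^0)\le\alpha^2/\sqrt2$, and $\gamma=1-\theta_k$. It is thus a special case.

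A suitable $\theta_k$ exists unless the algorithm finds an exact solution. Indeed, (4) shows that a predictor step gives $w^+=w+\frac{\theta^2}{1-\theta}q$ with $q$ independent of $\theta$. If $q\ne0$, the first $\theta$ with $\delta^+=\alpha$ is admissible, because the products $x_i^+s_i^+$ stay positive up to that value. If $q=0$, the step with $\theta=1$ reaches an optimal pair and the algorithm stops. As in [3], the convergence theorem concerns infinite runs.

**Lemma 3.1** *In an infinite run of Algorithm 3.1:*

*(i) All the pairs $(x^k,s^k)$ and $(\hat x^k,\hat s^k)$ are interior and have $\delta\le1/2$, and their values of $\mu$ decrease to $0$.*

*(ii) The sequences $\{x^k\}$ and $\{\hat x^k\}$ are bounded. Each of their accumulation points $\bar x$ lies in $F_P$ and satisfies $\bar x_B\ge x_B^*/(2n)>0$.*

*Proof.* (i) A feasible pair with $\delta=\alpha<1$ is interior. By Lemma 2.1(ii), each corrected pair is interior with $\delta\le\alpha^2\le\alpha/2$. Lemma 2.1(i) then gives $\theta_k^2/(1-\theta_k)\ge\alpha/n$. So $\theta_k$ is bounded away from zero, and each iteration multiplies $\mu$ by $1-\theta_k$.

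(ii) Let $(x,s)$ be any of these pairs. Applying (1) with $(x^0,s^0)$ and with $(x^*,s^*)$ gives

$$
x^Ts^0+s^Tx^0=n\mu+n\mu^0\le2n\mu^0,\qquad x^Ts^*+s^Tx^*=n\mu ,
$$

where $\mu^0=\mu(x^0,s^0)$. The first relation bounds $x$. The second gives $x^Ts^*\to0$, so accumulation points are optimal. It also gives $s_ix_i^*\le n\mu\le2n\,x_is_i$, so $x_i\ge x_i^*/(2n)$. ∎

## 4 Convergence of the MTY Algorithm

We first describe the limits of predictor and corrector steps, and then apply the description to one accumulation point.

**Lemma 4.1** *In an infinite run of Algorithm 3.1, consider a subsequence of steps $x\mapsto x^+$ along which $x\to\bar x$ and $x^+\to\bar x^+$.*

*(i) If they are all predictor steps, then $\bar x^+=\bar x$.*

*(ii) If they are all corrector steps, then either $\bar x^+=\bar x=x^*$ or $f(\bar x^+)>f(\bar x)$.*

*Proof.* By Lemma 3.1, $\bar x$ and $\bar x^+$ lie in $F_P$ and are positive on $B$. The vectors $w$ at the starting points lie in $[1/2,3/2]^n$, so we may assume that they converge to some $\bar w$. For $i\in B$, put

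$$
\bar h_i=\frac{\bar x_i^+-\bar x_i}{\bar x_i}=\lim\frac{u_i}{x_i}.
$$

Passing to the limit in (5) with the fixed vector $d=\bar x^+-\bar x$ gives

$$
\sum_{i\in B}\bar w_i\bar h_i^2=\tau\sum_{i\in B}\bar h_i. \tag{6}
$$

(i) Here $\tau=0$, so $\bar h=0$.

(ii) Here $\tau=1$. Suppose first that $\bar h=0$. The limit of (5) with $d=x^*-\bar x$ reads $0=\nabla f(\bar x)^T(x^*-\bar x)$. By concavity $f(x^*)\le f(\bar x)$, and so $\bar x^+=\bar x=x^*$.

Now suppose that $\bar h\ne0$. Both $1$ and $1+\bar h_i$ are at least $1/(2\bar w_i)$, the latter by (3). Whenever $\bar h_i\ne0$ we therefore have $1+t\bar h_i>1/(2\bar w_i)$ for $0<t<1$, and

$$
\bar h_i-\ln(1+\bar h_i)=\int_0^1\frac{t\,\bar h_i^2}{1+t\bar h_i}\,dt<\bar w_i\bar h_i^2 .
$$

Summing over $B$ and using (6), we obtain

$$
f(\bar x^+)-f(\bar x)=\sum_{i\in B}\ln(1+\bar h_i)>\sum_{i\in B}\left(\bar h_i-\bar w_i\bar h_i^2\right)=0. \qquad ∎
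$$

**Theorem 4.2** *In every infinite run of Algorithm 3.1, both $(x^k,s^k)$ and $(\hat x^k,\hat s^k)$ converge to the analytic center $(x^*,s^*)$ of the solution set.*

*Proof.* Let $\Omega$ be the set of accumulation points of $\{x^k\}$. By Lemma 3.1, it is a nonempty compact subset of $F_P$ on which $f$ is continuous. Let $z$ minimize $f$ on $\Omega$.

Choose a subsequence along which $x^{k+1}\to z$ and both $x^k$ and $\hat x^k$ converge. By Lemma 4.1(i), the last two have the same limit $\bar x$. Then $\bar x\in\Omega$, so $f(z)\le f(\bar x)$. Lemma 4.1(ii), applied to the steps $\hat x^k\mapsto x^{k+1}$, now forces $z=x^*$.

Thus $f\ge f(x^*)$ on all of $\Omega$. Since $x^*$ is the unique maximizer of $f$ on $F_P$, we get $\Omega=\{x^*\}$, and the bounded sequence $\{x^k\}$ converges to $x^*$. By Lemma 4.1(i), every accumulation point of the bounded sequence $\{\hat x^k\}$ also equals $x^*$. The dual statements follow by symmetry. ∎

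The rule for choosing $\theta_k$ entered only through Lemma 3.1(i). The conclusion therefore holds for any predictor steplengths $\theta_k\in(0,1)$ that keep all the pairs interior with $\delta\le1/2$ and drive $\mu$ to zero.

## References

[1] J. F. Bonnans and C. C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Mathematics of Operations Research 21 (1996), pp. 1–25.

[2] J. F. Bonnans and F. A. Potra, *On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems*, Mathematics of Operations Research 22 (1997), pp. 378–407.

[3] C. C. Gonzaga and R. A. Tapia, *On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set*, Report CRPC-TR92292, Rice University (1992); SIAM Journal on Optimization 7 (1997), pp. 47–65.

[4] O. Güler and Y. Ye, *Convergence behavior of interior-point algorithms*, Mathematical Programming 60 (1993), pp. 215–228.

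[5] L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific Journal of Mathematics 88 (1980), pp. 101–161.

[6] N. Megiddo, *Pathways to the optimal set in linear programming*, in Progress in Mathematical Programming, N. Megiddo, ed., Springer-Verlag, New York (1989), pp. 131–158.

[7] S. Mehrotra, *Quadratic convergence in a primal-dual method*, Mathematics of Operations Research 18 (1993), pp. 741–751.

[8] S. Mizuno, M. J. Todd and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research 18 (1993), pp. 964–981.

[9] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Mathematical Programming 59 (1993), pp. 151–162.

[10] Y. Zhang and A. El-Bakry, *A modified predictor-corrector algorithm for locating weighted centers in linear programming*, Technical Report TR92-19, Rice University (1992).
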